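\documentclass[11pt,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm, algorithmic}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cF{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Decentralized 20 Questions at the Centralized Rate\\ with Any Number of Dishonest Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $M$ networked agents that locate a target by noisy threshold questions while an unknown, arbitrarily large set of them is controlled by an adversary who knows the target. We prove that every connected set of honest agents can localize the target at the sum of its members' channel capacities. This is the rate of a central controller who knows which agents are honest. When the agents take turns, the rate is reached on every undirected network after a time polylogarithmic in $M$, without broadcast, signatures, or knowledge of the topology or of the other agents' reliability. On the complete network with an honest minority we determine the minimax number of rounds up to a constant factor and attain it in polynomial time. When all agents ask at once and messages travel one hop per round, we show that dishonest agents do not lower the optimal rate on any directed network.
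\end{abstract}

\section{Introduction}
A group of agents wishes to locate a target $X^*\in[0,1]$. Each agent can ask whether the target lies to the left of a point of its choice, and it hears the answer through a binary symmetric channel of capacity $C_i$. A central controller who knows every channel gains $\sum_iC_i$ nats per round of questions \cite{collab}. Tsiligkaridis, Sadler and Hero \cite{source} proposed a decentralized scheme in which each agent bisects its own belief and averages it with those of its neighbors. A main attraction of the scheme is that no agent needs to know how reliable the others are. They left open its rate, the choice of the averaging weights, and targets of higher dimension. The rate guarantees of \cite{source} and of its log-linear variant \cite{loglinear} are at most $\max_iC_i$, however large the network is.

The question behind this work is how much a network must lose because its members do not know whom to believe. If everyone is known to be truthful, the agents can forward their answers and imitate the controller. We consider the opposite extreme. Any number of agents may be dishonest. They know the target, they collude, they tell different stories to different neighbors, and they corrupt what they relay. With a dishonest majority, voting is useless and the honest agents cannot even agree on what was said \cite{lsp}. Nor can they put off the question of trust until all the data are in. Thresholds fixed in advance give only polynomial accuracy, so each new question must be based on reports that have not been checked.

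We show that in the long run nothing is lost. Let $H$ be any connected set of honest agents, and put $C_H=\sum_{j\in H}C_j$ and $C_{\min}=\min_{j\in H}C_j$. Our results are as follows.
\begin{itemize}
\item If the agents take turns, then on every undirected network each member of $H$ has error at most $e^{-(1-\eta)TC_H}$ after $T$ rounds, once $T$ exceeds a constant times $(\log^4M)/C_{\min}$ (Thm.~\ref{thm:all}). Here $\eta>0$ is arbitrary, and the rate $C_H$ cannot be improved.
\item On complete networks, trees, and other networks with few relevant paths, a polynomial-time algorithm does the same with $\log M$ in place of $\log^4M$ (Thm.~\ref{thm:few}).
\item On the complete network with $h\le M/2$ honest agents of capacity $C$, the minimax number of rounds for error $e^{-n}$ and confidence $1-\delta$ is of order
\[
\frac1C\Big(\min\Big\{n,\ \frac nh+\log\frac Mh\Big\}+\log\frac1\delta\Big)
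\]
(Thm.~\ref{thm:lower}). The price of not knowing who is honest is thus an additive logarithm.
\item Under the timing of \cite{source}, with simultaneous questions and one hop per round, the first result still holds for sufficiently noisy agents. For all noise levels and all directed networks, $H$ can attain the best rate it would have if it were alone (Thm.~\ref{thm:lock}).
\end{itemize}

The first three results rest on linear averaging of beliefs, as in \cite{source}, but the weights are learned. An agent raises the weight of a belief that predicts the answers to its questions. Since it bisects the weighted average, these updates are zero-sum, whatever the adversary does. It follows that the posterior formed from the honest answers alone can never predict those answers much better than a coin. The honest agents therefore keep asking questions that are informative for that posterior, although none of them knows which posterior it is. We analyze these new algorithms, and no convergence result of \cite{source} is used.

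Section~\ref{sec:notation} fixes notation and Section~\ref{sec:prior} reviews earlier work. The algorithms are described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:opt} treats optimality, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Notation}\label{sec:notation}
The agents $1,\dots,M$, with $M\ge2$, are the vertices of a graph $G$, which is undirected except in Theorem~\ref{thm:lock}. A set $S$ of agents is \emph{connected} if the induced graph $G[S]$ is connected. The target $X^*\in[0,1]$ is fixed and arbitrary. Logarithms are natural unless a base is shown.

A question with query point $q$ asks whether $X^*\le q$. Its correct answer is $\sigma^*=1$ for yes and $\sigma^*=-1$ for no. Agent $j$ hears $Y=\xi\sigma^*$, where the noise sign $\xi$ equals $-1$ with probability $\epsilon_j$. We write $\theta_j=1-2\epsilon_j$, so that $\EE\xi=\theta_j$ and the capacity is $C_j=\EE\log(1+\theta_j\xi)$. For $\epsilon_j\in[\epsilon_0,1/2)$, Pinsker's inequality and $\log(1+u)\le u$ give
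\begin{equation}\label{eq:basic}
\theta_j^2/2\le C_j\le\theta_j^2,\qquad \log\frac{1+\theta_j}{1-\theta_j}\le\frac{\theta_j}{\epsilon_0}.
\end{equation}

A \emph{belief} is a probability measure $\mu$ on $[0,1]$, and $\mu(f)=\int f\,d\mu$. A \emph{cut} with query point $q$ is a function $\sigma$ equal to $1$ on $[0,q)$ and to $-1$ on $(q,1]$, with $\sigma(q)\in[-1,1]$. To \emph{bisect} $\mu$ is to choose a cut with $\mu(\sigma)=0$ and ask the question at its query point. Such a cut exists: take $q$ to be a median and adjust $\sigma(q)$. The Bayes update after the answer $Y$ multiplies a belief by $1+\theta_jY\sigma$ and normalizes it.

Time is counted in rounds, and each agent may ask one question per round. We use two timings.
\begin{itemize}
\item \emph{Sequential timing.} In each round the agents ask in the order $1,\dots,M$, and messages may cross the network between two turns. This is the timing of the centralized benchmark in \cite{source}.
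\item \emph{Lock-step timing.} In each round all agents ask simultaneously and then send one message to each neighbor. This is the timing of the decentralized algorithm in \cite{source}.
\end{itemize}

A message sent \emph{along} a sequence of agents is labeled with that sequence, and each agent accepts it only from its predecessor. It arrives intact if all these agents are honest and consecutive entries are equal or adjacent. A \emph{report} of agent $j$ consists of a cut $\sigma$, the value $\theta_j$, and the answers heard. Its \emph{score} $z$ is $\theta_j$ times the sum of those answers. A report is malformed if it has more or fewer answers than the schedule allows, or if its value of $\theta$ is outside $[0,\bar\theta]$. Here $\bar\theta=1-2\epsilon_0$ unless stated otherwise. Missing or malformed reports are replaced by a report with $\theta=0$ and $q=0$. Missing or malformed beliefs are replaced by the uniform distribution.

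\section{Prior Work}\label{sec:prior}

\subsection{Probabilistic Bisection, Alone and in Networks}
Bisection of the posterior goes back to Horstein \cite{horstein} and to Burnashev and Zigangirov \cite{bz}. Its optimality for entropy loss and its geometric convergence were shown in \cite{jfs,wfh}. We borrow from Ben-Or and Hassidim \cite{bh} and from Gretta and Price \cite{gp} the idea of using a Bayesian search only to produce a short list of candidates. The use of quantiles of the queried points for this purpose is from \cite{gp}. Search against a single responder with a limited budget of lies is a different problem, surveyed in \cite{pelc}.

The scheme of \cite{source} (see also the correction \cite{corr}) adapts the social learning rule of Jadbabaie et al.\ \cite{jmst}. In our notation it updates the densities by
\begin{equation}\label{eq:source}
p_i\leftarrow a_{i,i}(1+\theta_iY_i\sigma_i)\,p_i+\sum_{j\ne i}a_{i,j}\,p_j,
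\end{equation}
where $(a_{i,j})$ is a fixed stochastic matrix with stationary distribution $v$. Lemma~5 of \cite{source} bounds the growth rate of the density at $X^*$ from below by $\sum_iv_ia_{i,i}C_i$. Log-linear pooling raises this bound to $\sum_iv_iC_i$ \cite{loglinear}. Note that \eqref{eq:source} can at most double the largest density in a round, for any $M$. Time-varying networks are treated in \cite{async}, and error certificates for finitely many hypotheses in \cite{cert}. In all of these works every agent follows the protocol.

\subsection{Learning among Dishonest Agents}
In distributed detection, an adversary who holds half of the sensors can blind a fusion center \cite{mmt}. Byzantine-resilient social learning \cite{sv,mrs} assumes a bound on the number of faulty agents and enough redundancy in the graph.

A dishonest majority can be tolerated when users test advice against their own experience. This was shown for collaborative probing and bandit problems by Awerbuch et al.\ \cite{appt} and by Awerbuch and Kleinberg \cite{ak}. Christiano \cite{christiano} obtained such guarantees for prediction with expert advice, and his work is the closest to ours in spirit. For collaborative PAC learning, Qiao \cite{qiao} showed that the total sample overhead is at least proportional to the number of adversaries. None of these results gives a localization rate for adaptive noisy search.

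Our algorithms use three known tools: the mass-preserving update for specialist experts of Freund et al.\ \cite{fssw}, the Prod update of Cesa-Bianchi, Mansour and Stoltz \cite{prod}, and path-labeled relaying as in Dolev \cite{dolev}.

\section{Decentralized 20 Questions with Learned Weights}\label{sec:alg}
Fix a horizon $T$ and a slack $\eta\in(0,1)$. Put $\zeta=\eta/10$ and $T_0=\lfloor(1-\zeta)T\rfloor$. Both algorithms below end with the same \emph{final stage}, which an agent carries out alone, starting from a belief $\rho$.

Suppose the agent has $U$ questions left. It spends $U_1=\lfloor U/2\rfloor$ of them on ordinary probabilistic bisection with prior $\rho$. It sorts these query points and keeps every $\lceil\epsilon_0U_1/8\rceil$-th one as a candidate. It divides the other questions equally among the midpoints of consecutive distinct candidates and takes majority votes. It outputs the candidate that the votes indicate to be nearest to $X^*$, or any candidate if they are inconsistent.

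\subsection{Networks with Few Paths}
Algorithm~\ref{alg:few} uses sequential timing. For each ordered pair $(\ell,j)$ of agents it is given a list of $N$ paths from $\ell$ to $j$, with repetitions allowed and the trivial path when $\ell=j$. For a complete network or a tree one can take $N=1$. It is also given a number $h\in[1,M]$, and it sets $\alpha=h/(2M)$.

Agent $\ell$ keeps a positive function $\Lambda_{\ell,j,c}$ on $[0,1]$, which records the evidence received from $j$ over the $c$-th path. Its belief has density
\begin{equation}\label{eq:p}
p_\ell=\prod_{j=1}^MF_{\ell,j},\qquad F_{\ell,j}=1-\alpha+\frac{\alpha}{N}\sum_{c=1}^N\Lambda_{\ell,j,c}.
\end{equation}
Expanding the product displays $p_\ell$ as a mixture over all guesses of which agents and paths are honest. Agent $\ell$ advises $j$ to bisect the part of this mixture that relies on $j$. Agent $j$ averages all the advice it receives.

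\begin{algorithm}
\caption{Bisection with learned weights}\label{alg:few}
\begin{algorithmic}[1]
\STATE Initialize $\Lambda_{\ell,j,c}\equiv1$ and $a_{j,\ell,c}=1/(MN)$.
\FOR{$T_0$ rounds, at the turn of each agent $j$}
\STATE Each $\ell$ sends along its $c$-th path to $j$ the belief $\mu_{\ell,j,c}$ with density proportional to $\Lambda_{\ell,j,c}\prod_{k\ne j}F_{\ell,k}$, for $c=1,\dots,N$.
\STATE Agent $j$ bisects $\sum_{\ell,c}a_{j,\ell,c}\,\mu_{\ell,j,c}$, using the beliefs as received, and sends its report back along every path.
\STATE Agent $j$ uses its own cut $\sigma$ and score $z$ to set $a_{j,\ell,c}\leftarrow a_{j,\ell,c}\,(1+z\,\mu_{\ell,j,c}(\sigma))$.
\STATE Each $\ell$ uses the cut $\sigma$ and score $z$ received over path $c$, and the belief that it sent, to set
\[
\Lambda_{\ell,j,c}\leftarrow\Lambda_{\ell,j,c}\,\frac{1+z\sigma}{1+z\,\mu_{\ell,j,c}(\sigma)}.
\]
\ENDFOR
\STATE Each agent $i$ runs the final stage from the empirical distribution $\rho_i$ of the $MNT_0$ query points reported to it.
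\end{algorithmic}
\end{algorithm}

Honest beliefs have piecewise constant densities with at most $MNT+1$ pieces, and any other belief is treated as malformed. The number of arithmetic operations is therefore polynomial in $M$, $N$ and $T$.

\subsection{Arbitrary Networks}
In a general graph, the list needed to contain an honest path can be exponentially long. A single agent would need too many questions to learn weights over such a list. Algorithm~\ref{alg:all} lets groups of $2^k$ agents share the work of choosing among $(2M)^{O(2^k)}$ advisers, for every $k$ at once.

Put $L=\lceil\log_2(2M)\rceil$ and $\lambda=\zeta/(32(L+1))$. A \emph{route} of level $k\in\{0,\dots,L\}$ is a sequence of $2^k$ agents in which some positions are marked, no agent being marked twice. The \emph{address} of a position is the part of the sequence up to and including that position. The two halves of a route of level $k+1$ are routes of level $k$.

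The algorithm runs in stages, and agent $i$ enters each stage with a prior $\rho_i$. It maintains a \emph{pool} $(i,k)$ for each level $k$. For every sequence $P$ that starts at $i$ and has at most $2^k$ entries, the pool produces a belief $\mu_P$, which it would like the last agent of $P$ to bisect. The pool has two kinds of experts. Each expert $e$ has a set of addresses and gives advice $\nu_{e,P}$ at each of its addresses $P$.
\begin{itemize}
\item A \emph{Bayesian expert} is a route $\omega$ of level $k$ that starts at $i$. Its addresses are those of the marked positions of $\omega$. Its advice is the posterior formed from $\rho_i$ and all reports that $i$ has received through these addresses in the current stage.
\item A \emph{relay expert}, for $k<L$, is a route $\Omega$ of level $k+1$ together with one of its halves $\omega$, which must start at $i$. Its addresses are those, within $\omega$, of the marked positions of $\omega$. Its advice for a position is the belief that the level $k+1$ pool of the first agent of $\Omega$ produces for the address of that position within $\Omega$. This belief is sent to $i$ along $\Omega$.
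\end{itemize}
A pool of level $k$ has at most $(2M)^{3\cdot2^k}$ experts. Every $P$ as above is an address of some Bayesian expert. We write $P\in e$ if $P$ is an address of $e$.

\begin{algorithm}
\caption{Hierarchical bisection with learned weights}\label{alg:all}
\begin{algorithmic}[1]
\STATE Let every $\rho_i$ be uniform. Stage $0$ lasts $T_0$ rounds, and each later stage lasts $T'=\lfloor\zeta T/(L+1)\rfloor$ rounds.
\FOR{stages $0,1,\dots,L$}
\STATE Each pool gives its experts equal weights $w_e$ that sum to one.
\FOR{each step of the stage}
\STATE For $k=L,\dots,0$, each pool of level $k$ computes $\mu_P=\sum_{e\ni P}w_e\nu_{e,P}\big/\sum_{e\ni P}w_e$.
\STATE Each scheduled agent $j$ bisects the belief $\mu_{(j)}$ of its pool $(j,0)$. It sends its report backward along every sequence of at most $2^L$ entries that ends at $j$.
\STATE With $\sigma^P,z^P$ the cut and score received through $P$, each pool sets
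\[
g_e=\sum_{P\in e}z^P\big(\nu_{e,P}(\sigma^P)-\mu_P(\sigma^P)\big),\qquad w_e\leftarrow w_e(1+\lambda g_e).
\]
\ENDFOR
\STATE Agent $i$ replaces $\rho_i$ by a mixture, over the sequences $P$ that start at $i$ and have at most $2^L$ entries, of the empirical distributions of the query points reported through $P$ in this stage. A sequence with $m$ entries has weight proportional to $(2M)^{-m}$.
\ENDFOR
\STATE Each agent $i$ runs the final stage from $\rho_i$.
\end{algorithmic}
\end{algorithm}

Under sequential timing a step is one turn, and agents that are not scheduled contribute the score $0$. Under lock-step timing a step consists of $\tau=\lceil8M/\zeta\rceil$ rounds in which every agent repeats its question, and $8M$ rounds of communication. This is enough, because reports need fewer than $2^L<4M$ hops and advice needs at most $\sum_{k<L}2^k<4M$. In lock-step timing we set $\bar\theta=\zeta/(9M^2)$. In both cases
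\begin{equation}\label{eq:step}
\bar\theta\times(\text{number of questions in a step})\le1 .
\end{equation}

\section{Convergence Rate of the Algorithms}\label{sec:conv}
We work under the following assumptions.

\begin{assumption}[Channels]\label{as:ch}
Each noise sign of an honest agent is independent of everything that precedes it and of the other signs drawn at the same time. An honest agent $j$ knows its own error probability $\epsilon_j\in[\epsilon_0,1/2)$ and the constant $\epsilon_0>0$.
\end{assumption}

\begin{assumption}[Adversary]
The set of honest agents is fixed but unknown. All other agents are controlled by one adversary, who knows $X^*$ and sees every answer and message as soon as it is produced. They may send arbitrary messages.
\end{assumption}

\begin{assumption}[Links]
An agent knows over which link a message arrived. Messages between adjacent honest agents are delivered intact.
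\end{assumption}

We recall the exponential form of the bounded differences inequality \cite{mcd}.

\begin{proposition}\label{prop:mcd}
Let $W$ be a function of independent random variables, and suppose that changing the $a$-th variable changes $W$ by at most $d_a$. Then $\EE e^{u(W-\EE W)}\le\exp(u^2\sum_ad_a^2/8)$ for all real $u$.
\end{proposition}

Fix a set $S$ of honest agents, a belief $\rho$, and a deterministic schedule of steps. Index the questions that $S$ asks by $a$, with parameters $\theta_a,C_a$, cut $\sigma_a$, query point $q_a$ and answer $Y_a$. Let $J_t$ be the set of these questions in step $t$. Let $\cF_{t-1}$ be the entire history up to the moment when their cuts have been chosen. Put
\[
\Gamma=\sum_aC_a,\qquad Z=\int\prod_a(1+\theta_aY_a\sigma_a)\,d\rho .
\]
The quantity $Z$ measures how well the posterior of $S$ predicts the answers of $S$, relative to a fair coin. We call the run \emph{$(B,\zeta)$-balanced} for $(S,\rho)$ if
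\begin{equation}\label{eq:bal}
\log Z\le B+\sum_tR_t
\end{equation}
always holds, where $B$ is a constant and each $R_t$ has the following properties.
\begin{itemize}
\item It is a function of $\cF_{t-1}$ and of the noise signs of the questions in $J_t$.
\item Flipping the sign of question $a$ changes it by at most $3\theta_a/\epsilon_0$.
\item $\EE[R_t\mid\cF_{t-1}]\le\zeta\sum_{a\in J_t}C_a$.
\end{itemize}

The first lemma says that in a balanced run many questions must be asked very close to the target.

\begin{lemma}\label{lem:hit}
Let $0<\zeta<1/2$, let the run be $(B,\zeta)$-balanced for $(S,\rho)$, and let $I$ be an interval that contains $X^*$ and has $\rho(I)>0$. With probability at least $1-\delta$,
\[
\sum_{a:\,q_a\in I}C_a\ge\frac{\epsilon_0}{2}\Big((1-2\zeta)\Gamma-\log\frac1{\rho(I)}-B-\frac{4}{\zeta\epsilon_0^2}\log\frac1\delta\Big).
\]
\end{lemma}
\begin{proof}
See Appendix A.
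\end{proof}

From now on $I_r=[X^*-r,X^*+r]\cap[0,1]$. The next lemma shows that an agent can finish alone once its belief gives moderate mass to $I_r$, no matter how small $r$ is.

\begin{lemma}\label{lem:final}
There is $\kappa_1=\kappa_1(\epsilon_0)$ such that the final stage of agent $i$, run from $\rho$ with $U$ questions, has error at most $r$ with probability at least $1-\delta$ whenever
\[
UC_i\ge\kappa_1\Big(\log\frac1{\rho(I_r)}+\log\frac2\delta\Big).
\]
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

The next two lemmas are the core of the analysis. They show that the adversary cannot unbalance the honest agents' questions.

\begin{lemma}\label{lem:few}
Let $H$ be a set of at least $h$ honest agents such that, for all $\ell,j\in H$, some listed path from $\ell$ to $j$ lies in $H$. Let $\rho$ be uniform. For $S=H$, the first $T_0$ rounds of Algorithm~\ref{alg:few} satisfy, for all answers and all adversaries,
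\[
\log Z\le3|H|\log(2MN/h).
\]
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{lemma}\label{lem:all}
Let $S$ be a connected set of honest agents with $\theta_j\le\bar\theta$ for all $j\in S$, and let $i\in S$. Conditionally on the history at its start, each stage of Algorithm~\ref{alg:all} is $(B,\zeta)$-balanced for $(S,\rho_i)$, with
\[
B=384\,|S|\,(L+1)^2\log(2M)/\zeta .
\]
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

We can now state the main results. In both, $\hat X_i$ is the output of agent $i$, and $\kappa$ depends only on $\epsilon_0$ and $\eta$. They hold for every target and every adversary, and $\delta\in(0,1)$ is arbitrary.

\begin{theorem}\label{thm:few}
Let $H$ be a set of honest agents such that any two members are joined, in each direction, by a listed path in $H$. Suppose that $C_H\ge h\max_{j\in H}C_j$ and
\[
TC_{\min}\ge\kappa\log\frac{2MN}{h\delta}.
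\]
Then under Algorithm~\ref{alg:few} each $i\in H$ satisfies
\[
\PP\big(|\hat X_i-X^*|>e^{-(1-\eta)TC_H}\big)\le\delta .
\]
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

The choice $h=1$ is always allowed and needs no knowledge of $H$. For equal capacities the condition on $h$ is just $|H|\ge h$. If $G$ has maximum degree $\Delta$ and $G[H]$ has diameter at most $D$, listing all paths of length at most $D$ gives $N\le(\Delta+1)^D$. The next theorem removes the dependence on the diameter.

\begin{theorem}\label{thm:all}
Let $G$ be any undirected graph and let $H$ be any connected set of honest agents. Suppose that
\[
TC_{\min}\ge\kappa\log(2M)\Big(\log^3(2M)+\log\frac1\delta\Big).
\]
Then under Algorithm~\ref{alg:all} with sequential timing,
\[
\PP\Big(\max_{i\in H}|\hat X_i-X^*|>e^{-(1-\eta)TC_H}\Big)\le\delta .
\]
The same holds with lock-step timing if $\theta_j\le\eta/(90M^2)$ for all $j\in H$.
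\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

In Algorithm~\ref{alg:all} an agent uses only $M$, $T$, $\eta$, $\epsilon_0$, its own error probability and the labels of itself and its neighbors.

\begin{corollary}
Let $X^*\in[0,1]^d$, and allow threshold questions about any one coordinate. Suppose the hypothesis of Theorem~\ref{thm:all} holds with $\lfloor T/d\rfloor$ and $\delta/d$ in place of $T$ and $\delta$. Then all members of $H$ can attain error at most $\exp(-(1-\eta)\lfloor T/d\rfloor C_H)$ in every coordinate, with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Search the coordinates one after another and take a union bound.
\end{proof}

\section{Optimality}\label{sec:opt}
The lower bounds in the next theorem also hold for randomized protocols that ask arbitrary yes/no questions and have a reliable broadcast channel.

\begin{theorem}\label{thm:lower}
(a) Suppose that all agents outside $H$ are silent, and that after $T$ rounds some member of $H$ has error at most $e^{-n}$ with probability at least $1-\delta$, for every target. Then $TC_H\ge(1-\delta)n-2$.

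(b) Let the network be complete, the timing sequential, and all capacities equal to $C$. Let $T^*$ be the least number of rounds in which a protocol gives each honest agent error at most $e^{-n}$ with probability at least $1-\delta$, for every target and every adversary that leaves at least $h$ agents honest. For integers $1\le h\le M/2$ and for $n\ge2$, $\delta\le1/4$,
\[
T^*\asymp\frac1C\Big(\min\Big\{n,\ \frac nh+\log\frac Mh\Big\}+\log\frac1\delta\Big),
\]
where the implied constants depend only on $\epsilon_0$.
\end{theorem}
\begin{proof}
See Appendix G.
\end{proof}

Part (a) shows that the rate $C_H$ in Theorems~\ref{thm:few} and~\ref{thm:all} is the best possible.

Under lock-step timing the rate $C_H$ can be out of reach even for honest agents, since $|H|$ simultaneous thresholds cut the interval into only $|H|+1$ pieces. The proper benchmark is then the following. Let $G$ be directed, and let $S$ be such that $G[S]$ is strongly connected. Define $\mathcal R(S)$ as the supremum of the numbers $R$ for which there are lock-step protocols on $G[S]$, with all members known to be honest, such that
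\[
\sup_{X^*}\PP\Big(\max_{i\in S}|\hat X_i-X^*|>e^{-RT}\Big)\to0\qquad(T\to\infty).
\]
When the agents outside $S$ are silent, no protocol on $G$ gives $S$ a higher rate. One protocol attains all of these benchmarks at once.

\begin{theorem}\label{thm:lock}
For every directed graph $G$ and all error probabilities $\epsilon_1,\dots,\epsilon_M\in[\epsilon_0,1/2)$, there are lock-step protocols, one for each $T$, with the following property. For every set $H$ of honest agents with $G[H]$ strongly connected, and every $R<\mathcal R(H)$,
\[
\PP\Big(\max_{i\in H}|\hat X_i-X^*|>e^{-RT}\Big)\to0,
\]
uniformly over targets and adversaries.
\end{theorem}
\begin{proof}
See Appendix H.
\end{proof}

\section{Conclusion}\label{sec:concl}
Agents that choose their own questions need not know whom to trust. Averaging beliefs with learned weights gives every connected honest group its full centralized rate, after a polylogarithmic time, against any number of dishonest agents.

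Some questions remain. Algorithm~\ref{alg:all} sends exponentially many messages, and we do not know a polynomial-time algorithm with the same guarantee on all graphs. On general graphs there is a gap between $\log^4M$ and the lower bound $\log(M/h)$. Theorem~\ref{thm:lock} is asymptotic, and its protocols depend on the graph and the error probabilities. A finite-time version for all noise levels is open. Finally, we have not limited the precision of messages.

\appendices

\section{Proof of Lemma~\ref{lem:hit}}
Put
\[
A_a=\frac1{\rho(I)}\int_I\log(1+\theta_aY_a\sigma_a)\,d\rho,\qquad W_t=\sum_{a\in J_t}A_a-R_t .
\]
Restricting the integral $Z$ to $I$ and applying Jensen's inequality gives $\log Z\ge\log\rho(I)+\sum_aA_a$. By \eqref{eq:bal},
\begin{equation}\label{eq:Wup}
\sum_tW_t\le B+\log\frac1{\rho(I)} .
\end{equation}

Write $Y_a=\xi_a\sigma_a^*$. The function $\phi(u)=\EE\log(1+\theta_a\xi_au)$ is concave on $[-1,1]$. It satisfies $\phi(1)=C_a$ and, by \eqref{eq:basic},
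\[
\phi(-1)=C_a-\theta_a\log\frac{1+\theta_a}{1-\theta_a}\ge C_a-\frac{2C_a}{\epsilon_0}.
\]
So $\phi\ge C_a-2C_a/\epsilon_0$ on $[-1,1]$. If $q_a\notin I$, then $\sigma_a=\sigma_a^*$ throughout $I$, and $A_a$ has conditional mean $C_a$. Hence
\begin{equation}\label{eq:Wmean}
\sum_t\EE[W_t\mid\cF_{t-1}]\ge(1-\zeta)\Gamma-\frac2{\epsilon_0}\sum_{a:\,q_a\in I}C_a .
\end{equation}

Flipping $\xi_a$ changes $A_a$ by at most $\theta_a/\epsilon_0$, and so changes $W_t$ by at most $4\theta_a/\epsilon_0$. Apply Proposition~\ref{prop:mcd} conditionally at each step and use $\sum_a\theta_a^2\le2\Gamma$. This gives
\[
\EE\exp\Big(-u\sum_t\big(W_t-\EE[W_t\mid\cF_{t-1}]\big)\Big)\le\exp(4u^2\Gamma/\epsilon_0^2).
\]
Take $u=\zeta\epsilon_0^2/4$. By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_tW_t\ge\sum_t\EE[W_t\mid\cF_{t-1}]-\zeta\Gamma-\frac4{\zeta\epsilon_0^2}\log\frac1\delta .
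\]
Combining this with \eqref{eq:Wup} and \eqref{eq:Wmean} proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:final}}
Ordinary probabilistic bisection preserves total mass, so $Z=1$. Its run is thus $(0,1/4)$-balanced with $R_t=0$. If $\kappa_1$ is large, Lemma~\ref{lem:hit} shows that with probability at least $1-\delta/2$, at least $\epsilon_0U_1/8$ of the query points lie in $I_r$. These points are consecutive in sorted order, so one of them is a candidate.

There are at most $8/\epsilon_0$ candidates, so each midpoint is queried at least $m=\lfloor\epsilon_0U/16\rfloor$ times. By Hoeffding's inequality and \eqref{eq:basic}, the probability that some vote is wrong is at most $(8/\epsilon_0)e^{-mC_i/2}$. This is at most $\delta/2$ for large $\kappa_1$. If all votes are correct, the output is a candidate nearest to $X^*$, and its error is at most $r$. \qed

\section{Proof of Lemma~\ref{lem:few}}
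Two quantities are conserved. First, for honest $j$,
\begin{equation}\label{eq:cons1}
\sum_{\ell,c}a_{j,\ell,c}=1 .
\end{equation}
Indeed, an update changes this sum by $z\sum_{\ell,c}a_{j,\ell,c}\,\mu_{\ell,j,c}(\sigma)$, which is zero because $\sigma$ bisects the average. The weights stay positive because $|z|<1$.

Second, for honest $\ell$,
\begin{equation}\label{eq:cons2}
\int_0^1p_\ell(x)\,dx=1 .
\end{equation}
At the turn of $j$, write $\Pi=\prod_{k\ne j}F_{\ell,k}$, so that $p_\ell=(1-\alpha)\Pi+(\alpha/N)\sum_c\Lambda_{\ell,j,c}\Pi$. The belief $\mu_{\ell,j,c}$ is proportional to $\Lambda_{\ell,j,c}\Pi$. The update therefore preserves the integral of each term, whatever reports arrive.

For $\ell,j\in H$, choose a listed path $c(\ell,j)$ that lies in $H$, and let $a_{j,\ell}$ be the final value of $a_{j,\ell,c(\ell,j)}$. Let $f_j=\prod(1+z\sigma)$, the product being over the true reports of $j$. Messages along the chosen path arrive intact. So the factors by which $\ell$ divides in line 6 are the factors by which $j$ multiplies in line 5, and at the end
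\[
\Lambda_{\ell,j,c(\ell,j)}=\frac{f_j}{MN\,a_{j,\ell}} .
\]
Keep a single term in the expansion of \eqref{eq:p}, integrate, and use \eqref{eq:cons2}. For every $\ell\in H$ we get
\[
1\ge(1-\alpha)^M\Big(\frac{\alpha}{MN^2}\Big)^{|H|}\frac{Z}{\prod_{j\in H}a_{j,\ell}} .
\]
By \eqref{eq:cons1} and the inequality of arithmetic and geometric means, $\prod_{\ell\in H}a_{j,\ell}\le|H|^{-|H|}$ for each $j\in H$. Multiplying over $j$ shows that some $\ell\in H$ has $\prod_{j\in H}a_{j,\ell}\le|H|^{-|H|}$. Also $(1-\alpha)^M\ge e^{-2\alpha M}=e^{-h}$, since $\alpha\le1/2$. Therefore
\[
\log Z\le h+|H|\Big(\log\frac{2M}h+\log\frac M{|H|}+2\log N\Big)\le3|H|\log\frac{2MN}h ,
\]
where the last step uses $|H|\ge h$ and $1-\log2\le\log(2M/h)$. \qed

\section{Proof of Lemma~\ref{lem:all}}
\emph{One pool.} Consider a pool of level $k$ run by an honest agent. By the definition of $\mu_P$,
\[
\sum_ew_eg_e=\sum_Pz^P\sum_{e\ni P}w_e\big(\nu_{e,P}(\sigma^P)-\mu_P(\sigma^P)\big)=0 ,
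\]
so the weights always sum to one. The addresses of an expert end at distinct agents. Hence \eqref{eq:step} gives $|g_e|\le2$ for all well-formed reports, and the weights stay positive. Each final weight is at most one, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Thus every expert satisfies
\begin{equation}\label{eq:prod}
\sum_tg_{e,t}\le\frac{3\cdot2^k\log(2M)}\lambda+\lambda\sum_tg_{e,t}^2 ,
\end{equation}
whatever advice and reports the pool receives.

\emph{A tour of $S$.} A depth-first traversal of a spanning tree of $G[S]$, starting at $i$, is a walk with $2|S|-1$ entries. Repeat its last entry until it has $2^m$ entries, with $m$ as small as possible. Then $m\le L$ and $2^m<4|S|$. Mark the first visit to each member of $S$. The result is a route of level $m$. Halving it repeatedly gives, for each $k\le m$, a partition into routes of level $k$, which we call segments.

To a segment $\omega$ of level $k$ attach the level $k$ pool of its first agent, and one expert of that pool. If $k=m$, this is the Bayesian expert $\omega$. If $k<m$, it is the relay expert given by $\omega$ and the segment of which $\omega$ is a half. Write $g_{\omega,t}$ for the value of $g_e$ for this expert in step $t$. All messages to and from these pools that concern the marked positions can be followed along the tour, so they arrive intact. In particular the Bayesian expert advises $\pi_t$, the posterior formed from $\rho_i$ and the true answers of $S$ before step $t$.

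Fix a step $t$. For $j\in S$ and $k\le m$, consider the segment of level $k$ that contains the marked position of $j$. Let $\nu_{j,k}$ be the belief that its pool produces for the address of that position, and put $\nu_{j,m+1}=\pi_t$. These beliefs are $\cF_{t-1}$-measurable. Let $j(a)$ be the agent that asks question $a$, and let $J_t(\omega)$ be the set of $a\in J_t$ such that $j(a)$ is marked in $\omega$. For a segment $\omega$ of level $k$,
\begin{equation}\label{eq:g}
g_{\omega,t}=\sum_{a\in J_t(\omega)}\theta_aY_a\big(\nu_{j(a),k+1}(\sigma_a)-\nu_{j(a),k}(\sigma_a)\big).
\end{equation}
Agent $j(a)$ bisects $\nu_{j(a),0}$, so $\nu_{j(a),0}(\sigma_a)=0$. The sum over all segments therefore telescopes:
\[
\sum_\omega g_{\omega,t}=\sum_{a\in J_t}\theta_aY_a\,\pi_t(\sigma_a)=:G_t .
\]
There are $2^{m-k}$ segments of level $k$. Summing \eqref{eq:prod} over all segments gives
\[
\sum_tG_t\le\frac{12|S|(L+1)\log(2M)}\lambda+\lambda\sum_t\sum_\omega g_{\omega,t}^2 ,
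\]
and the first term on the right equals $B$. Now $Z=\prod_tZ_t$, where $Z_t=\pi_t\big(\prod_{a\in J_t}(1+\theta_aY_a\sigma_a)\big)$. So \eqref{eq:bal} holds with
\[
R_t=\log Z_t-G_t+\lambda\sum_\omega g_{\omega,t}^2 .
\]
By \eqref{eq:g}, $R_t$ depends only on $\cF_{t-1}$ and the noise signs of $J_t$.

\emph{Bounded differences.} Flipping the sign of question $a$ changes $\log Z_t$ by at most $\theta_a/\epsilon_0$, by \eqref{eq:basic}. It changes $G_t$ by at most $2\theta_a$. At each level it changes only one $g_{\omega,t}$, by at most $4\theta_a$. As $|g_{\omega,t}|\le2$, the last term of $R_t$ changes by at most $16\lambda(L+1)\theta_a\le\theta_a$. The total is at most $3\theta_a/\epsilon_0$.

\emph{Conditional mean.} Put $v=\sum_{a\in J_t}\theta_a^2$ and $v_\omega=\sum_{a\in J_t(\omega)}\theta_a^2$. By \eqref{eq:step}, $v\le\bar\theta\le1$. Given $\cF_{t-1}$, the $Y_a$ are independent with means $\theta_a\sigma_a^*$. So \eqref{eq:g} gives
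\[
\EE[g_{\omega,t}^2\mid\cF_{t-1}]\le4v_\omega+4v_\omega^2\le8v_\omega .
\]
The last term of $R_t$ thus has conditional mean at most $8\lambda(L+1)v=\zeta v/4$. Next, since $\log Z_t\le Z_t-1$,
\[
\EE[\log Z_t-G_t\mid\cF_{t-1}]\le\pi_t\Big(\prod_{a\in J_t}(1+\theta_a^2\sigma_a^*\sigma_a)-1-\sum_{a\in J_t}\theta_a^2\sigma_a^*\sigma_a\Big).
\]
Under sequential timing $|J_t|\le1$ and the right side is zero. Under lock-step timing it is at most $e^v-1-v\le v^2\le\bar\theta v\le\zeta v/4$. In both cases $\EE[R_t\mid\cF_{t-1}]\le\zeta v/2\le\zeta\sum_{a\in J_t}C_a$. \qed

\section{Proof of Theorem~\ref{thm:few}}
Put $r=e^{-(1-\eta)TC_H}$ and $I=I_r$, and note that $I$ has length at least $r$. The condition on $h$ implies $|H|\ge h$. By Lemma~\ref{lem:few}, the first $T_0$ rounds are $(B,\zeta)$-balanced for $H$ and the uniform distribution, with $R_t=0$ and $B=3|H|\log(2MN/h)$.

We have $C_H\ge|H|C_{\min}$ and $C_{\min}\le1$. For large $\kappa$ it follows that $\Gamma=T_0C_H\ge(1-2\zeta)TC_H$ and
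\[
B+\frac4{\zeta\epsilon_0^2}\log\frac2\delta\le\zeta TC_H .
\]
By Lemma~\ref{lem:hit}, with probability at least $1-\delta/2$,
\[
\sum_{a:\,q_a\in I}C_a\ge\frac{\epsilon_0}2\big((1-4\zeta)-(1-10\zeta)-\zeta\big)TC_H\ge\epsilon_0\zeta TC_H .
\]
Since $C_H\ge h\max_{j\in H}C_j$, at least $\epsilon_0\zeta Th$ query points of members of $H$ lie in $I$. Each of them reaches $i$ over at least one path, so $\rho_i(I)\ge\epsilon_0\zeta h/(MN)$. At least $\zeta T$ questions remain. For large $\kappa$, Lemma~\ref{lem:final} applies with failure probability $\delta/2$. \qed

\section{Proof of Theorem~\ref{thm:all}}
Put $r=e^{-(1-\eta)TC_H}$, $I=I_r$, $\gamma=\epsilon_0\zeta$ and $\delta'=\delta/(M(L+2))$. By taking $\kappa$ large we may assume that
\begin{equation}\label{eq:large}
T'C_{\min}\ge\kappa'\Big(\log^3(2M)+\log\frac1{\delta'}\Big),
\end{equation}
where $\kappa'=\kappa'(\epsilon_0,\eta)$ is as large as we wish.

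In a stage of $U\ge T'$ rounds, all agents ask the same number of questions, and this number is at least $(1-2\zeta)U$. This is clear for sequential timing. For lock-step timing the number is at least $(1-\zeta)U-\tau$. There $C_{\min}\le\bar\theta^2$, so \eqref{eq:large} implies $T'\ge\tau/\zeta$.

We use the following observation. Let $S\subseteq H$ be connected, let $i\in S$, and suppose that the questions of $S$ in some stage satisfy $\sum_{a:\,q_a\in I}C_a\ge\gamma\Gamma$. Then some $j\in S$ has at least a fraction $\gamma$ of its query points in $I$. A path from $i$ to $j$ in $G[S]$ has at most $|S|$ entries. The numbers $(2M)^{-m}$ in line 9 of Algorithm~\ref{alg:all} sum to at most one over the sequences starting at $i$. Hence the new prior satisfies
\begin{equation}\label{eq:new}
\rho_i(I)\ge\gamma\,(2M)^{-|S|}.
\end{equation}

Fix $i\in H$ and let $s_b=\lceil|H|/2^b\rceil$. We show by induction on $b$ that after stage $b$,
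\begin{equation}\label{eq:ind}
\rho_i(I)\ge\gamma\,(2M)^{-s_b},
\end{equation}
except with probability $(b+1)\delta'$.

In stage $0$ take $S=H$. Then $\log(1/\rho_i(I))\le(1-10\zeta)TC_H$ and $(1-4\zeta)TC_H\le\Gamma\le TC_H$. By \eqref{eq:large}, the constant $B$ of Lemma~\ref{lem:all} satisfies $B+4\log(1/\delta')/(\zeta\epsilon_0^2)\le\zeta TC_H$. By Lemma~\ref{lem:hit}, except with probability $\delta'$,
\[
\sum_{a:\,q_a\in I}C_a\ge\frac{\epsilon_0}2\big((1-6\zeta)-(1-10\zeta)-\zeta\big)TC_H\ge\gamma\Gamma .
\]
So \eqref{eq:new} gives \eqref{eq:ind} for $b=0$.

In stage $b\ge1$, take a connected set $S\subseteq H$ of size $s_b$ that contains $i$. Condition on a history for which \eqref{eq:ind} holds at $b-1$. Since $s_{b-1}\le2s_b$,
\[
\log\frac1{\rho_i(I)}\le2s_b\log(2M)+\log\frac1\gamma .
\]
Also $B=O(s_b\log^3(2M)/\zeta)$ and $\Gamma\ge s_bT'C_{\min}/2$. By \eqref{eq:large}, the three subtracted terms in Lemma~\ref{lem:hit} add up to at most $\Gamma/4$. So, except with probability $\delta'$, $\sum_{a:\,q_a\in I}C_a\ge\epsilon_0\Gamma/4\ge\gamma\Gamma$. Again \eqref{eq:new} gives \eqref{eq:ind}.

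Since $s_L=1$, agent $i$ enters the final stage with $\rho_i(I)\ge\gamma/(2M)$. It has at least $T'$ questions left. By Lemma~\ref{lem:final} and \eqref{eq:large}, its error exceeds $r$ with conditional probability at most $\delta'$. A union bound over the $L+2$ stages and over $i\in H$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
There are $K_0=\lceil e^n/2\rceil$ points $x_1,\dots,x_{K_0}$ in $[0,1]$ whose mutual distances exceed $2e^{-n}$. An estimate with error at most $e^{-n}$ identifies the target among them.

(a) Let the target be uniform on these points. Given the past, an answer to agent $j$ carries at most $C_j$ nats about it. By the chain rule and Fano's inequality \cite{ct},
\[
TC_H\ge(1-\delta)\log K_0-\log2\ge(1-\delta)n-2 .
\]

(b) For the upper bound, Lemma~\ref{lem:final} with uniform $\rho$ gives $T^*C=O(n+\log(1/\delta))$. Theorem~\ref{thm:few} with $N=1$ and $\eta=1/2$ gives $T^*C=O(n/h+\log(2M/(h\delta)))$.

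For the lower bound, take a protocol with $T$ rounds and put $K=\min\{\lfloor M/h\rfloor,K_0\}\ge2$. Choose $K$ disjoint groups of $h-1$ agents, none containing agent $1$, and keep the remaining agents other than agent $1$ silent. Let group $k$ follow the protocol with answers generated as if the target were $x_k$. Let agent $1$ receive answers for the target $x_u$, and call the law of the whole execution $\PP_u$.

For each $u\le K$, this is a legal execution in which the target is $x_u$ and the honest agents are group $u$ and agent $1$. So agent $1$ identifies $u$ with probability at least $1-\delta$. Given the past, only the answers of agent $1$ have a law that depends on $u$. Taking $u$ uniform and arguing as in (a) gives
\begin{equation}\label{eq:lb1}
TC\ge\tfrac34\log K-\log2 .
\end{equation}
The chain rule for relative entropy, \eqref{eq:basic} and data processing give
\begin{equation}\label{eq:lb2}
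\frac{2TC}{\epsilon_0}\ge D(\PP_1\|\PP_2)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\frac1\delta .
\end{equation}
In particular $TC\ge\epsilon_0/6$, which absorbs the additive constants in (a) and \eqref{eq:lb1}. Moreover $\log K\ge\frac12\min\{n,\log(M/h)\}$. So $TC$ is at least a constant times each of $n/h$, $\min\{n,\log(M/h)\}$ and $\log(1/\delta)$. The sum of these three is at least the expression in the theorem. \qed

\section{Proof of Theorem~\ref{thm:lock}}
List the nonempty sets that induce strongly connected subgraphs as $S_1,\dots,S_K$, with $\mathcal R(S_1)\ge\dots\ge\mathcal R(S_K)$. These rates are positive by Lemma~\ref{lem:final} and finite by Theorem~\ref{thm:lower}(a). Fix $\beta\in(0,1)$ and an integer $E>K$. For a large integer $U$ put
\[
b_k=\lfloor(1-\beta)\,\mathcal R(S_k)\,U/\log2\rfloor ,
\]
so that $b_1\ge\dots\ge b_K\ge1$. For each $k$, fix a $U$-round protocol on $G[S_k]$ that gives all members error at most $2^{-b_k}$. We may choose it so that its failure probability tends to zero as $U\to\infty$, uniformly in the target.

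A \emph{cell} of depth $m$ is an interval $((l-1)2^{-m},l2^{-m}]$ in $[0,1]$, with $0$ added to the first one. An agent \emph{tests} a cell by asking at each endpoint $\lceil\sqrt U\rceil$ times and taking majorities; the endpoint $0$ is not checked. Each agent stores the deepest cell that has passed one of its tests, initially $[0,1]$.

The protocol has epochs $e=1,\dots,E$. Each epoch has two phases of fixed lengths.
\begin{enumerate}
\item An agent whose stored cell has depth $m$ selects the least $k\le\min\{e,K\}$ with $(e-k)b_k\le m$. If there is no such $k$, or the agent is not in $S_k$, it idles. Otherwise it runs the protocol of $S_k$, ignoring agents outside $S_k$, rescaled to the cell of depth $(e-k)b_k$ that contains its stored cell. It then tests the cell of depth $(e+1-k)b_k$ that contains its estimate, and the adjacent cells of that depth.
\item The following is repeated $M-1$ times. Each agent sends its stored cell to its out-neighbors and tests the cell received from each in-neighbor.
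\end{enumerate}
At the end each agent outputs a point of its stored cell. An epoch takes $U+O(M^2\sqrt U)$ rounds. The number of tests is bounded independently of $U$. So with probability tending to one, all tests of honest agents are correct. We assume this from now on, so that every cell stored by an honest agent contains $X^*$.

Let $H=S_{k^*}$. We claim that at the start of each epoch $e\ge k^*$, every member of $H$ stores a cell of depth at least $(e-k^*)b_{k^*}$. This is trivial for $e=k^*$. If it holds for $e$, then every member selects some $k\le k^*$, and there are two cases.

If all members select $k^*$, they run the protocol of $H$ on the same cell, and the adversary has no effect on that run. Unless it fails, they all pass a test at depth $(e+1-k^*)b_{k^*}$.

If some member selects $k<k^*$, it already stores a cell of depth at least
\[
(e-k)b_k\ge(e+1-k^*)b_{k^*} .
\]
Since $G[H]$ is strongly connected, the second phase gives every member a cell at least this deep. This proves the claim, up to an event of vanishing probability.

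After $E$ epochs every member of $H$ therefore has error at most $2^{-(E-K)b_{k^*}}$, with probability tending to one, uniformly over targets and adversaries. Given $T$, take the largest $U$ for which the $E$ epochs fit into $T$ rounds. This attains every rate below $(1-K/E)(1-\beta)\mathcal R(H)$, for all $H$ simultaneously. Letting $\beta\to0$ and $E\to\infty$ sufficiently slowly with $T$ completes the proof. \qed

\end{document}
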